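# The Lasso Suffices for Penalized Estimation of Gaussian Polytrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian distribution has one Bayesian network for each ordering of its variables, and a penalized likelihood must choose among them by its penalty alone. Existing guarantees use penalties that count edges, and the ℓ₁ penalty is known to be inconsistent. We ask which network is chosen when the variables are standardized and the penalty acts on the Cholesky factor of the precision matrix, as in the CCDr method of Aragam and Zhou. For every polytree, with arbitrary edge weights, we show that every concave penalty, including ℓ₁, is minimized exactly on the true Markov equivalence class. For bounded degrees and weights bounded away from zero and infinity, the ℓ₁-penalized likelihood, minimized over all directed acyclic graphs, recovers this class from $O(\log p)$ observations. Among connected skeletons, the ℓ₁ penalty always chooses correctly only for trees and complete graphs. The polytree result fails without standardization, for strictly convex powers, and for ordinary regression coefficients.

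**Keywords:** Bayesian networks, Cholesky factorization, concave penalization, lasso, polytrees

## 1. Introduction

Regressing each coordinate of a Gaussian vector on its predecessors in some ordering produces a directed acyclic graph (DAG) that represents the distribution exactly. All $p!$ orderings have the same likelihood. A score-based method therefore relies on its penalty to find the sparsest of these networks.

Aragam and Zhou (2015) show that a concave penalty does so when, in effect, every nonzero coefficient in every ordering lies where the penalty is flat. The penalty then counts edges. This excludes the lasso, and it is demanding for large graphs: even a Markov chain has orderings with exponentially small coefficients.

Their CCDr algorithm also makes two choices for computational reasons. It normalizes the variables, and it penalizes each regression coefficient divided by the residual standard deviation. Given these choices, which network does the penalty prefer when it is *not* flat? We show that the two choices have a statistical consequence:

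- On a polytree, every concave penalty selects the true Markov equivalence class, with no condition on weights, degrees or tuning.
- On polytrees, the ℓ₁-penalized estimator is structure estimation consistent for $p\gg n$, with no restriction on the search space.
- Complete graphs are the only other connected skeletons on which ℓ₁ always selects correctly.

Section 2 fixes notation and defines the estimator. Section 3 states the results and examines their assumptions. Proofs are in the Appendix.

### 1.1 Related work

Raskutti and Uhler (2018) study the sparsest Cholesky factor over all orderings, and van de Geer and Bühlmann (2013) analyze the ℓ₀-penalized likelihood in high dimensions. The latter point out that ℓ₁ scores are not constant on equivalence classes, and they do not analyze that case. Deng et al. (2024, 2026) obtain guarantees for continuous penalties tuned to the smallest coefficient among all equivalent networks.

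Positive results for ℓ₁ use additional information, such as a known ordering (Shojaie and Michailidis, 2010) or interventions (Fu and Zhou, 2013). Aragam, Amini and Zhou (2015) use least squares, whose target is the DAG of minimum total error variance. For the general Gaussian likelihood, Jin et al. (2024) show that ℓ₁ is inconsistent already on a three-node collider, which is a polytree. Asiaee et al. (2026) give a related example for models that allow confounding. To our knowledge, the results below are the first to show that an ℓ₁ penalty identifies the equivalence class throughout a class of sparse graphs, with unknown ordering and unrestricted error variances.

Polytrees can also be learned by special-purpose algorithms (Rebane and Pearl, 1987; Lou et al., 2021; Wang et al., 2024), whose sample sizes we do not improve. Our subject is a general-purpose score that is not told the graph is a polytree. We use the reparametrization of Städler et al. (2010), Gaussian belief propagation (Pearl, 1988), and, in one lemma, the witness method of Wainwright (2009).

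## 2. Preliminaries

### 2.1 Background and notation

Let $X\sim\mathcal N_p(0,\Sigma)$, where $p\ge2$ and $\Sigma$ is a positive definite **correlation** matrix, and let $\Theta=\Sigma^{-1}$. For $b\in\mathbb R^p$, write $b_A$ for $b$ with the coordinates outside $A$ set to zero, and put $\|b\|_\Sigma=(b^T\Sigma b)^{1/2}$. Unit variances give $\|b\|_\Sigma\le\|b\|_1$. For matrices, $\|\cdot\|_1$ is the entrywise norm.

For $j\notin S$, define the vector $v(j|S)$ and the number $\rho(j|S)$ by
$$v(j|S)^TX=\rho(j|S)\,\big(X_j-\mathbb E[X_j\mid X_S]\big),\qquad \rho(j|S)=\operatorname{Var}(X_j\mid X_S)^{-1/2}.$$
Given an ordering $\pi$, let $S_j$ be the set of predecessors of $j$. The matrix with columns $v(j|S_j)$ is a permuted Cholesky factor of $\Theta$. Write it as $R(\pi)-\Phi(\pi)$, where $R(\pi)$ is its diagonal. Thus $\phi_{ij}(\pi)=\beta_{ij}/\omega_j$, where $\beta_{ij}$ is a regression coefficient and $\omega_j$ is a residual standard deviation.

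A *polytree* is a DAG whose skeleton is a forest; we do not require connectedness. Unless stated otherwise, $X$ follows a linear structural equation model on a polytree $G$ with nonzero edge coefficients.

Let $U=R_0-\Phi_0$ have columns $u_f=v(f|\mathrm{pa}(f))$, so that $\varepsilon=U^TX$ is standard normal. The *weight* of an edge $e=(i\to f)$ is $\varphi_e=|U_{if}|$. The parents of a vertex are independent, so
$$U_{ff}^2=1+\sum_{i\in \mathrm{pa}(f)}U_{if}^2,\qquad |\Sigma_{if}|=\varphi_e/U_{ff}.\tag{1}$$

Let $\kappa\ge2$ be any number such that all degrees are at most $\kappa$ and all weights lie in $[1/\kappa,\kappa]$. Every polytree model has such a $\kappa$. The letters $c$ and $C$ denote positive constants of the form $\kappa^{-O(1)}$ and $\kappa^{O(1)}$, independent of $p$ and $n$. For example, $\Theta=UU^T$ has operator norm at most $C$, so $\Sigma\succeq cI$.

### 2.2 Permutations and conflicts

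Let $G_\pi$ be the skeleton of $G$ oriented according to $\pi$, and let $P_j$ be the parent set of $j$ in $G_\pi$. A vertex is a *conflict* if the v-structures centered at it differ in $G$ and $G_\pi$. Let $K(\pi)$ be the number of conflicts.

Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). Hence $K(\pi)=0$ if and only if $G_\pi$ is Markov equivalent to $G$.

### 2.3 The estimator

Let $\mathbf X=[\mathbf x_1|\cdots|\mathbf x_p]$ contain $n$ independent observations, with the columns rescaled so that $\|\mathbf x_j\|^2=n$. The original scales of the variables are then irrelevant. We study the global minimizers of
$$\sum_{j=1}^p\Big\{-\log\rho_j+\frac1{2n}\|\rho_j\mathbf x_j-\mathbf X\phi_j\|^2+\lambda\|\phi_j\|_1\Big\}\tag{2}$$
over all $\rho_j>0$ and all DAGs $\Phi=[\phi_1|\cdots|\phi_p]$. Up to rescaling, this is the CCDr-ℓ₁ objective.

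## 3. Theory

### 3.1 The main result

Call $\psi:[0,\infty)\to[0,\infty)$ a *concave penalty* if it is concave, nondecreasing and not identically zero, with $\psi(0)=0$. This includes ℓ₀, ℓ₁, and the SCAD and MCP penalties with any tuning.

**Theorem 1.** *For every polytree model, concave penalty $\psi$ and ordering $\pi$,*
$$\sum_{i\ne j}\psi(|\phi_{ij}(\pi)|)\ \ge\ \sum_{e\in G}\psi(\varphi_e)+c\,\psi(1/\kappa)\,K(\pi).$$
*If $K(\pi)=0$, equality holds and the graph of $\Phi(\pi)$ is $G_\pi$. The networks of minimum penalty are therefore exactly the members of the Markov equivalence class of $G$.*

This is a majorization statement. The sum of all but the $k$ largest of the $|\phi_{ij}|$ equals $\max_{\theta\ge0}\{\sum\min(|\phi_{ij}|,\theta)-k\theta\}$. So for every $k$, the true ordering gives the factor that is best approximated in ℓ₁ by $k$ edges.

The proof reveals the variables in the order $\pi$ and gives each true edge two coordinates $(x,w)$, which measure the information available on its two sides. They trace a monotone staircase from $(0,0)$ to $(1,1)$. We divide the penalty of each regression among the true edges so that edge $e$ receives at least
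$$\psi(\varphi_e)\int (x\,dw+w\,dx)=\psi(\varphi_e).$$
Each conflict produces a surplus.

### 3.2 Structure estimation in high dimensions

**Theorem 2.** *Suppose that $C\sqrt{(\log p)/n}\le\lambda\le c$. With probability at least $1-\exp(-cn\lambda^2)$, both of the following hold.*

1. *The graphs of the global minimizers of (2) are exactly the DAGs Markov equivalent to $G$.*
2. *For each global minimizer, every column of $\widehat R-\widehat\Phi$ is within ℓ₁ distance $C\lambda$ of the corresponding column of the population factor with the same graph.*

Thus $n\ge\kappa^{O(1)}\log p$ observations suffice. For fixed $p$, every polytree is recovered whenever $\lambda_n\to0$ and $\lambda_n\sqrt n\to\infty$.

Nothing is assumed about the other orderings or about the largest eigenvalue of $\Sigma$. This matters even for a complete binary tree, whose root acquires $(p+1)/2$ parents when it is placed directly after the leaves.

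**Remark 1.** Theorem 2 has no analogue for bounded penalties such as MCP when $p>n$. Some column then satisfies $\mathbf x_j=\mathbf X\beta$ with $\beta_j=0$. Taking $\phi_j=\rho_j\beta$ and $\rho_j\to\infty$ drives the objective to $-\infty$, so there is no unrestricted global minimizer.

### 3.3 Discussion of the assumptions

We first determine the skeletons for which the selection property holds.

**Theorem 3.** *Let $0<\nu\le1$ and let $H$ be an undirected graph. The following are equivalent.*

1. *For every DAG with skeleton $H$, and every correlation matrix that is Markov and faithful to it, each ordering that minimizes $\sum|\phi_{ij}(\pi)|^\nu$ yields a Markov equivalent DAG.*
2. *Every component of $H$ is a tree or a complete graph.*

The next three examples show that the other ingredients of Theorem 1 cannot be dropped.

**Example 1 (Concavity).** Take the chain $1\to2\to3$ with weights $L$ and $\epsilon L$. The ordering $(1,3,2)$ has coefficients of absolute value
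$$\frac{\epsilon L^2}{r},\qquad \frac{L\sqrt{1+L^2}}{r},\qquad \frac{\epsilon L\sqrt{1+\epsilon^2L^2}}{r},\qquad\text{where } r^2=1+L^2+\epsilon^2L^2.$$
For $\psi(t)=t^\nu$, its penalty divided by $L^\nu$ tends to $(1+\epsilon^\nu+\epsilon^{2\nu})/(1+\epsilon^2)^{\nu/2}$ as $L\to\infty$. If $\nu>1$ and $\epsilon$ is small, this is less than the true value $1+\epsilon^\nu$. The lasso is therefore the exact boundary among powers.

**Example 2 (Reparametrization).** Let $X_1,\dots,X_{50},\varepsilon,\varepsilon'$ be independent standard normals, and set
$$X_0=\tfrac18\sum_{i=1}^{49}X_i+\tfrac{\sqrt{15}}8\,\varepsilon,\qquad X_{51}=b(X_0+X_{50})+\sqrt{1-2b^2}\,\varepsilon'.$$
This standardized polytree is alone in its equivalence class. As $b\uparrow1/\sqrt2$, the ℓ₁ norm of its ordinary coefficients $\beta_{ij}$ tends to $49/8+\sqrt2>7.53$. In the ordering $(1,\dots,51,0)$, the norm tends to $57/(8\sqrt2)+1+\sqrt2<7.46$. So penalizing $\beta$ selects a wrong network, while penalizing $\phi$ does not.

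**Example 3 (Standardization).** Take $1\to3\leftarrow2$ with both edge correlations equal to $1/2$, so that $\|\Phi_0\|_1=\sqrt2$. Multiplying $X_3$ by $L$ divides the third row of every $\Phi(\pi)$ by $L$. The true norm is unchanged, while the norm for the ordering $(3,1,2)$ tends to $1/\sqrt6$ as $L\to\infty$.

## 4. Conclusion

On standardized polytrees, the true Cholesky factor minimizes every concave penalty at once. The gap grows linearly with the number of conflicts, and this yields high-dimensional consistency of the lasso over the full space of DAGs.

These results concern global minimizers, and they do not show that coordinate descent finds one. We have not optimized the powers of $\kappa$. Theorem 3 classifies skeletons, and it remains open which individual orientations of the other skeletons have the selection property.

## Appendix

### A.1 Formal preliminaries

**Cells.** In a DAG, the *cell* of a vertex $j$ with nonempty parent set $P$ is $(j,P)$ if $|P|\ge2$, and the unordered pair $\{i,j\}$ if $P=\{i\}$. Distinct vertices have distinct cells. By standardization, $\rho(j|P)$ and the absolute values of the entries of $v(j|P)$ on $P$ depend only on the cell.

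Call $j$ *regular* if neither $j$ nor any neighbor of $j$ is a conflict. A vertex that is not a conflict, and has at least two parents in one of $G$ and $G_\pi$, has the same parents in both. Applying this to $j$ and its neighbors shows that the cell of a regular vertex in either graph is a cell of the other. Consequently, if $\Psi(j,P)$ depends only on the cell and vanishes for $P=\emptyset$, then
$$\Big|\sum_j\Psi(j,P_j)-\sum_j\Psi(j,\mathrm{pa}(j))\Big|\le CK(\pi)\max_{j,\,|P|\le\kappa}|\Psi(j,P)|.\tag{3}$$

**Messages.** The *family* of $f$ is $\mathrm{fa}(f)=\{f\}\cup \mathrm{pa}(f)$. The bipartite graph joining each family to its members is a forest. Delete the link between family $f$ and its member $k$, and let $V_{kf}$ and $F_{kf}$ be the variables and the families still connected to variable $k$. For a set $S$ of variables, define
$$y_{kf}=\min\big\{\|z\|^2:\ \operatorname{supp}z\subseteq F_{kf},\ \ U_{kf}X_k+z^T\varepsilon\in\operatorname{span}(X_{S\cap V_{kf}})\big\},\tag{4}$$
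with $\min\emptyset=\infty$. This depends only on $S\cap V_{kf}$ and is nonincreasing in $S$. Put $Z_f=1+\sum_{k\in \mathrm{fa}(f)}y_{kf}$.

**Lemma 4.** *Let $z$ attain (4) when the minimum is finite.*

*(a) If $k\in S$ then $y_{kf}=0$. Otherwise $y_{kf}\ge c$.*

*(b) If $k\in \mathrm{pa}(f)$, then $y_{kf}=U_{kf}^2\operatorname{Var}(X_k\mid X_{S\cap V_{kf}})$ and $\operatorname{Var}(U_{kf}X_k+z^T\varepsilon)=U_{kf}^2-y_{kf}$. If $k=f$, the last variance is $U_{ff}^2+y_{ff}$, and $y_{ff}=\infty$ when $S=\emptyset$.*

*(c) We have $\operatorname{Var}(\varepsilon_f\mid X_S)=1-1/Z_f$ and*
$$\operatorname{Var}(U_{kf}X_k\mid X_S)^{-1}=y_{kf}^{-1}+\Big(1+\sum_{k'\ne k}y_{k'f}\Big)^{-1}.$$

*Proof.* (a) If $k\in S$, take $z=0$. Otherwise feasibility requires $(Uz)_k=-U_{kf}$, so $\|z\|^2\ge U_{kf}^2/\Theta_{kk}$.

(b) If $k$ is a parent, then $\varepsilon_{F_{kf}}$ and $X_{V_{kf}}$ have the same span, so (4) is an orthogonal projection problem. If $k=f$, then $X_f$ is independent of $\varepsilon_{F_{kf}}$.

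(c) The conditional covariance is that of the density proportional to $\exp(-\frac12\|U^Tb\|^2)$ on $\{b:b_S=0\}$. Integrating out coordinates amounts to minimizing the quadratic form over them. Least squares duality states that
$$\min\{\|Ab\|^2:d^Tb=1\}=1/\min\{\|z\|^2:A^Tz=d\}.$$
So for $k\notin S$, the families in $F_{kf}$ leave the term $(U_{kf}b_k)^2/y_{kf}$. The variables $U_{kf}X_k$ with $k\in \mathrm{fa}(f)\setminus S$ therefore have conditional precision matrix $\operatorname{diag}(1/y_{kf})+\mathbf 1\mathbf 1^T$. The Sherman–Morrison formula gives both claims, by continuity when $y_{ff}=\infty$. ∎

**Edge coordinates.** For $e=(i\to f)$ with weight $\varphi$, put $y=y_{if}$ and $Y=\sum_{k\ne i}y_{kf}$. Define
$$a=\frac{\varphi}{\sqrt{1+\varphi^2}},\quad t=\sqrt{\frac y{1+y}},\quad s=\sqrt{\frac Y{1+Y}},\qquad x=1-\frac ta,\quad w=1-s.$$
Note that $c\le a\le1-c$. As $S$ grows from $\emptyset$ to all the variables, $(x,w)$ increases from $(0,0)$ to $(1,1)$. Adding one variable changes at most one coordinate. With $\tau=t/a$, direct calculation gives
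$$\varphi^2-y=\varphi^2\,\frac{1-\tau^2}{1-t^2},\qquad 1+\varphi^2+Y=\frac{\varphi^2}{a^2}\,\frac{1-a^2s^2}{1-s^2}.\tag{5}$$

We need three facts.

* **(F1)** We have $x=1$ if $i\in S$, and $w=1$ if $\mathrm{fa}(f)\setminus\{i\}\subseteq S$. Otherwise the respective coordinate is at most $1-c_0$, for a constant $c_0$. This follows from Lemma 4(a).
* **(F2)** If $S$ contains a neighbor $k\ne f$ of $i$, then $x\ge c$. Indeed $y\le\varphi^2(1-\Sigma_{ik}^2)$, and (1) and (5) apply.
* **(F3)** If $S$ contains $f$ or a child $k$ of $f$, then $w\ge c$. Indeed, either $y_{ff}=0$, or $U_{ff}X_k/\Sigma_{fk}$ has the form required in (4). In both cases $Y\le C$.

### A.2 Proof of Theorem 1

Consider the step that adds $j$ to $S=S_j$. Primes denote values after the step, and $\Delta$ denotes increments. Let $v=v(j|S)$ and $q=U^{-1}v$. Then $v^TX=q^T\varepsilon$ and $\|q\|=1$.

Root the component of $j$ in the bipartite forest at variable $j$. Each family in it has one *upper* member, and its other members are *lower*. Each variable $k\ne j$ in the component is a lower member of exactly one family $f=f(k)$. Let $l$ be the upper member of that family, and abbreviate $V_k=V_{kf}$, $F_k=F_{kf}$ and $y_k=y_{kf}$. For any $b=Uz$,
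$$b_{V_k}^TX=z_fU_{kf}X_k+z_{F_k}^T\varepsilon.\tag{6}$$

The vector $q$ has least norm among those $z$ for which $Uz$ is supported on $S\cup\{j\}$ and $(Uz)_j=v_j$. Hence $q_{F_k}=0$ if $q_f=0$, and otherwise $q_{F_k}/q_f$ attains (4). Put $\sigma_k=\|v_{V_k}\|_\Sigma$. If $q_f=0$, then $\sigma_k=0$. If $q_f\neq0$, Lemma 4(b) gives
$$\|q_{F_k}\|^2=q_f^2y_k,\qquad \sigma_k^2=\begin{cases}q_f^2(U_{kf}^2-y_k),&k\ne f,\\ q_f^2(U_{ff}^2+y_k),&k=f.\end{cases}\tag{7}$$

**Dividing the penalty.** Let $r_k=|\operatorname{corr}(X_j,X_k\mid X_S)|$, with $r_k=0$ for $k\in S$. Define
$$\gamma_k=\frac{r_k}{1+\sqrt{1-r_k^2}},\qquad \alpha_k=(\gamma_l-\gamma_k)\,1\{q_f\ne0\}.$$
Put $W=1/Z_f$. Since $q_f=\operatorname{Cov}(\varepsilon_f,v^TX)$, Lemma 4(c) gives $q_f^2=W'-W$.

Suppose that $q_f\neq0$, and put $Z_*=1+\sum_{k\ne l}y_{kf}$. This number is finite, and neither it nor any $y_k$ changes in the step. By Lemma 4(c), the conditional variance of $U_{kf}X_k$ is $m(1-mW)$ with $m=y_k$. That of $U_{lf}X_l$ has the same form with $m=Z_*$.

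In both cases the squared partial correlation, which is the relative drop in conditional variance, equals $q_f^2/(1/m-W)$. It follows that
$$|q_f|\,\alpha_k=\mathcal I(Z_*)-\mathcal I(y_k),\qquad \mathcal I(m):=\int_W^{W'}\frac{d\omega}{2\sqrt{1/m-\omega}},\quad \mathcal I(0):=0.\tag{8}$$
The function $\mathcal I$ is increasing on $[0,Z_*]$, so $\alpha_k\ge0$. Along a path from the root, the families with $q_f\neq0$ form an initial segment, and the $\alpha_k$ telescope. Thus
$$\sum_{k:\,i\in V_k}\alpha_k\le1\quad\text{for every } i.\tag{9}$$

Associate with $k$ the last edge $e$ on the path from $j$ to $k$ in the skeleton of $G$. This is a bijection onto the edges of the component, and the head of $e$ is $f(k)$. Define the *share*
$$\mu_{ej}=\alpha_k\min\{\sigma_k/\varphi_e,\,1\}\in[0,1],$$
and put $\mu_{ej}=0$ for edges in other components. A concave penalty is subadditive and satisfies $\psi(\sigma)\ge\psi(\varphi)\min\{\sigma/\varphi,1\}$. Using (9) and $\sigma_k\le\|v_{V_k}\|_1$, we obtain
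$$\sum_{i\in S}\psi(|v_i|)\ \ge\ \sum_k\alpha_k\psi(\sigma_k)\ \ge\ \sum_e\mu_{ej}\psi(\varphi_e).\tag{10}$$

For $e=(i\to f)$, the coordinate $x$ cannot move in this step if $k=i$, and $w$ cannot move if $k=f$. Call that coordinate *stationary*. Define
$$g(\zeta)=\sqrt{\zeta^2+(1-a)\zeta(1-\zeta)}\ \ge\ \zeta\qquad(0\le\zeta\le1).$$

**Lemma 5.** *For the edge $e$ associated with $k$:*

*(a) $\mu_{ej}\ge g(x)\Delta w+g(w)\Delta x\ge\Delta(xw)$.*

*(b) $\Delta(xw)\le C\sigma_k^2$.*

*(c) If the stationary coordinate is at least $\epsilon>0$, then $\sigma_k^2\le Cq_f^2/\epsilon$ and $\|q_{F_k}\|^2\le\sigma_k^2/\epsilon$.*

*Proof.* If $q_f=0$, then $W'=W$. Either nothing moves, or $y_{ff}=\infty$ and $w=0$ both before and after the step. All three claims are then trivial, so assume $q_f\ne0$.

Write $Z_f=1+m+m_1$, where $m$ is the stationary one of $y$ and $Y$. Let $\xi=\sqrt{m/(1+m)}$, and suppose that $\eta=\sqrt{m_1/(1+m_1)}$ falls from $\eta_0$ to $\eta_1$. In (8), substitute $\omega=(1-\xi^2)(1-\eta^2)/(1-\xi^2\eta^2)$. Then
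$$\Big|\frac{d\omega}{d\eta}\Big|=\frac{2\eta(1-\xi^2)^2}{(1-\xi^2\eta^2)^2},\qquad \frac1{1+m}-\omega=\frac{\eta^2(1-\xi^2)^2}{1-\xi^2\eta^2},\qquad \frac1m-\omega=\frac{(1-\xi^2)^2}{\xi^2(1-\xi^2\eta^2)}.$$
Since $Z_*\ge1+m$ and $y_k\le m$,
$$|q_f|\alpha_k\ge\mathcal I(1+m)-\mathcal I(m)=\int_{\eta_1}^{\eta_0}\frac{(1-\xi^2)\,d\eta}{(1+\xi\eta)\sqrt{1-\xi^2\eta^2}}\ge\frac{1-\xi^2}{1+\xi\eta_0}(\eta_0-\eta_1).\tag{11}$$
Also $l\notin S$, because $y_{lf}$ changes. So $\eta_0\ge c$, and
$$q_f^2=W'-W\ge(1-\xi^2)^2(\eta_0^2-\eta_1^2)\ge c(1-\xi^2)^2(\eta_0-\eta_1).\tag{12}$$
We will also use that, for $0\le\theta\le1$,
$$(1-\theta^2)\frac{1-a\theta}{1+a\theta}=(1-\theta)^2+\frac{2(1-a)\theta(1-\theta)}{1+a\theta}\ge g(1-\theta)^2.\tag{13}$$

*Case $k=i$.* Here $\xi=t=a\tau$, $\eta_0\le1$ and $\eta_0-\eta_1=\Delta w$. By (7), $\sigma_k\le\varphi$. By (5), (7), (11) and (13),
$$\mu_{ej}\ge(1-t)\sqrt{\frac{1-\tau^2}{1-t^2}}\,\Delta w\ge g(x)\Delta w.$$
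Moreover, $\varphi^2q_f^2x\le\sigma_k^2\le\varphi^2q_f^2$ and $\|q_{F_k}\|^2\le\varphi^2q_f^2$, while (12) gives $\Delta w\le Cq_f^2$. These bounds prove (b) and (c).

*Case $k=f$.* Here $\xi=s$, $\eta_0\le a$ and $\eta_0-\eta_1=a\Delta x$. Put $\bar\sigma^2=q_f^2(1+\varphi^2+Y)$. By (1), (7) and Lemma 4(b), $\bar\sigma\le\sigma_k$. We also have $\bar\sigma\le\varphi$, because
$$q_f^2\le\frac1{1+Y}-\frac1{1+\varphi^2+Y}.$$
Therefore
$$\mu_{ej}\ge\frac{\alpha_k\bar\sigma}{\varphi}\ge\frac{1-s^2}{1+as}\sqrt{\frac{1-a^2s^2}{1-s^2}}\,\Delta x\ge g(w)\Delta x.$$
Since $w\le1-s^2=1/(1+Y)$, inequality (12) gives $w\Delta x\le Cq_f^2(1+Y)\le C\sigma_k^2$. Part (c) follows from (7) and $1+Y\le1/w$. ∎

**The surplus.** The *first hit* of $e=(i\to f)$ is the first step after which one of its coordinates equals 1. Let $\zeta_e$ be the value of the other coordinate at that step.

By (F1), this step adds a member of $\mathrm{fa}(f)$, the moving coordinate increases by at least $c_0$, and $\zeta_e\le1-c_0$. Since $g(\zeta)+\zeta\le2\sqrt\zeta$, we have $g(\zeta)-\zeta\ge\frac12(1-a)(1-\zeta)\sqrt\zeta$. So at the first hit, for a constant $c_1$,
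$$\Delta(xw)\ge c_0\zeta_e,\qquad \mu_{ej}-\Delta(xw)\ge c_1\sqrt{\zeta_e}.\tag{14}$$

**Lemma 6.** *There is a constant $c_2$ with the following property. Each conflict is an endpoint of an edge $e$, with head $f$ say, such that some step $j\in \mathrm{fa}(f)$ has $\Delta(xw)\ge c_2$ and $\mu_{ej}-\Delta(xw)\ge c_2$.*

*Proof.* Let $h$ be a conflict. Suppose first that $h$ is preceded by two neighbors that are not both its parents in $G$. Call the earlier one $k$ and the later one $i$, and let $e$ be the edge between $i$ and $h$.

Neither coordinate of $e$ equals 1 before $i$ is added. Afterwards both are at least $c$. If $h\to i$, this follows from (F2) and (F3). If $i\to h$, then $k$ is a child of $h$, and it follows from (F1) and (F3). Hence $\zeta_e\ge c$, and (14) applies.

Otherwise $G$ contains $k\to h\leftarrow i$, with $i$ the last of the three vertices. Let $e=(k\to h)$. Its coordinate $w$ is less than 1 until $i$ is added. If $h$ precedes $k$, the first hit is step $k$, and $\zeta_e\ge c$ by (F3). Again (14) applies.

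If $k$ precedes $h$, consider step $h$. There $x=1$ and $W=1-s^2$. Since $Z_h'\le C$ and $Z_h\ge Z_h'+c$, we have $q_h^2=s^2-s'^2\ge c$. Also $\alpha_k=1$, so
$$\mu_{eh}=|q_h|=\sqrt{s^2-s'^2},\qquad \Delta(xw)=s-s'\ge c.$$
Finally, $s'\ge c$ because $i$ has not yet been added. Thus
$$\mu_{eh}-\Delta(xw)=\sqrt{s-s'}\,\big(\sqrt{s+s'}-\sqrt{s-s'}\big)\ge c.\qquad∎$$

**Proof of Theorem 1.** For each edge, the increments $\Delta(xw)$ sum to 1 over all steps. Sum (10) over $j$ and apply Lemmas 5(a) and 6. Each edge serves at most two conflicts, so the inequality follows.

If $K(\pi)=0$, then $X$ is Markov to $G_\pi$, so $v(j|S_j)=v(j|P_j)$. The two graphs have the same cells, which gives equality and the stated support. ∎

### A.3 Proof of Theorem 2

Theorem 1 cannot be applied directly, because a regression may have many tiny coefficients that the lasso sets to zero. We first prove a version that is stable under such changes.

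Fix $\pi$, write $K=K(\pi)$, and put
$$I_j=\log\rho(j|S_j)-\log\rho(j|P_j)\ge0.$$
Both $\sum_j\log\rho(j|S_j)$ and $\sum_j\log\rho(j|\mathrm{pa}(j))$ equal $\frac12\log\det\Theta$. Hence (3) gives
$$\sum_jI_j\le CK.\tag{15}$$

For a given $j$, write $S=S_j$, $P=P_j$, $v=v(j|S)$ and $v^0=v(j|P)$. Any $b$ supported on $S\cup\{j\}$ satisfies $b^T\Sigma v=b_j/v_j$. Therefore $\|v-v^0\|_\Sigma^2=2(1-e^{-I_j})\le2I_j$. For the same reason, when $b_j>0$,
$$-\log b_j+\tfrac12\|b\|_\Sigma^2\ \ge\ \tfrac12-\log\rho(j|S)+\tfrac12\|b-v\|_\Sigma^2.\tag{16}$$

**Lemma 7.** *There are numbers $N_j\in[0,C]$ and a constant $C_1$ such that:*

*(a) $\sum_jN_j\ge\|\Phi_0\|_1+cK$.*

*(b) $\|b_S\|_1\ge N_j-C\|b-v\|_\Sigma$ for every $b$ supported on $S\cup\{j\}$.*

*(c) $N_j\le\|v^0_P\|_1+C_1I_j$ if $j$ is regular.*

*Proof.* Let $M=1+1/c_0$ and $\epsilon=\min\{c_1^2/2,\,c_2/4\}$. For an edge $e$ with head $f$, define
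$$\tilde\mu_{ej}=\begin{cases}\min\{\mu_{ej},\,M\Delta(xw)\}&\text{if }j\in \mathrm{fa}(f),\\ \Delta(xw)&\text{if }j\notin \mathrm{fa}(f)\text{ and the stationary coordinate is at least }\epsilon,\\0&\text{otherwise.}\end{cases}$$
Set $N_j=\sum_e\varphi_e\tilde\mu_{ej}$.

(a) Fix $e$. We have $\tilde\mu_{ej}\ge\Delta(xw)$ except in the third case. The increments lost in that case total at most $2\epsilon$. They all precede the first hit, so they also total at most $\zeta_e$.

By (14), the first hit gains at least $\min\{c_1\sqrt{\zeta_e},\zeta_e\}\ge\min\{2\epsilon,\zeta_e\}$. Hence $\sum_j\tilde\mu_{ej}\ge1$. For the edges of Lemma 6, the sum is at least $1+c_2-2\epsilon\ge1+c_2/2$.

(b) Fix $j$. Put $\tilde\alpha_k=\varphi_e\tilde\mu_{ej}/\sigma_k$, where $e$ is associated with $k$ and $0/0=0$. Then $N_j=\sum_k\tilde\alpha_k\sigma_k$, and Lemma 5 gives $\tilde\alpha_k\le\min\{\alpha_k,C\sigma_k\}$.

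Let $\mathcal K_0$ be the set of lower members of the families that contain $j$. Let $\mathcal K$ be the set of remaining $k$ with $\tilde\alpha_k>0$. For $d\ge1$, let $\mathcal K_d$ consist of those $k\in\mathcal K$ that lie in $V_{k'}$ for exactly $d$ elements $k'\in\mathcal K$. Within each $\mathcal K_d$ the sets $F_k$ are disjoint, so (6) gives
$$\sum_{k\in\mathcal K_d}\|b_{V_k}\|_\Sigma^2\le C\|b\|_\Sigma^2\qquad(b\in\mathbb R^p,\ d\ge0).\tag{17}$$
In particular, $A_d:=\sum_{k\in\mathcal K_d}\sigma_k^2\le C$.

If $k'\in\mathcal K_{d'}$ with $d'>d\ge1$, then $f(k')\in F_k$ for some $k\in\mathcal K_d$. Both inequalities of Lemma 5(c) then yield
$$\sum_{d'>d}A_{d'}\le C\sum_{k\in\mathcal K_d}\|q_{F_k}\|^2\le CA_d.$$
So the tails of $\sum_d A_d$ decay geometrically, and
$$\sum_{d\ge1}A_d\le CA_1,\qquad \sum_{d\ge0}\sqrt{A_d}\le C.\tag{18}$$
This shows that $N_j\le C$. By (9), the Cauchy–Schwarz inequality within each layer, (17) and (18),
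$$\|b_S\|_1\ge\sum_k\tilde\alpha_k\|b_{V_k}\|_\Sigma\ge N_j-C\sum_{d\ge0}\sum_{k\in\mathcal K_d}\sigma_k\|(b-v)_{V_k}\|_\Sigma\ge N_j-C\|b-v\|_\Sigma.$$

(c) Shares are at most 1, and the cell of $j$, if it has one, is a cell of $G$. So the terms with $k\in P$ contribute at most $\|v_P^0\|_1$ to $N_j$.

For every other $k$, the set $V_k$ misses $P\cup\{j\}$, so $\sigma_k=\|(v-v^0)_{V_k}\|_\Sigma$. Apply (17) to $v-v^0$ with $d=0$ and $d=1$, and then use (18). These terms contribute at most $C\|v-v^0\|_\Sigma^2\le C_1I_j$. ∎

**The sampling event.** We use Theorem 1.4 of Liaw et al. (2016). For an $n\times p$ standard Gaussian matrix $A$, a bounded set $T\subset\mathbb R^p$ and $u\ge0$, it states that with probability at least $1-e^{-u^2}$,
$$\sup_{z\in T}\big|\|Az\|-\sqrt n\|z\|\big|\le C_0\Big(\mathbb E\sup_{z\in T}z^T\varepsilon+u\sup_{z\in T}\|z\|\Big),$$
where $C_0$ is an absolute constant.

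Take $T=\{\Sigma^{1/2}b:\|b\|_1\le1\}$. The right side is then at most $C_0(\sqrt{2\log 2p}+u)=:\delta_0\sqrt n$. If $\delta_0\le1/2$, normalizing the columns multiplies each coordinate of $b$ by a factor within $2\delta_0$ of 1. With $\widehat\Sigma=\mathbf X^T\mathbf X/n$ and $\delta=4\delta_0$, we obtain
$$\big|\|b\|_{\widehat\Sigma}-\|b\|_\Sigma\big|\le\delta\|b\|_1\quad\text{for all }b.$$
This implies
$$\max_{i,k}|\widehat\Sigma_{ik}-\Sigma_{ik}|\le4\delta,\qquad \tfrac12\|b\|_{\widehat\Sigma}^2\ge\tfrac12\|b\|_\Sigma^2-\delta\|b\|_1\|b\|_\Sigma.\tag{19}$$
Take $u=c\lambda\sqrt n$. By choosing the constants in Theorem 2, we may assume that $\lambda$ and $\delta/\lambda$ are smaller than any required constant $c$. The rest of the argument is deterministic.

**Nodewise scores.** Let $Q(j|S)$ be the minimum of the convex function
$$J(b)=-\log b_j+\tfrac12\|b\|_{\widehat\Sigma}^2+\lambda\|b_S\|_1$$
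over $b$ supported on $S\cup\{j\}$ with $b_j>0$. The minimum is attained, because $b_j\le\|b\|_{\widehat\Sigma}+\|b_S\|_1$. Optimality under rescaling of $b$ gives $\|b\|_{\widehat\Sigma}^2+\lambda\|b_S\|_1=1$. So every minimizer satisfies
$$\|b\|_1\le1+2\|b_S\|_1\le3/\lambda,\qquad\|b\|_\Sigma\le2.\tag{20}$$

Define
$$E(j|S)=Q(j|S)-\tfrac12+\log\rho(j|S),\qquad \Psi(j,P)=E(j|P)-\lambda\|v(j|P)_P\|_1.$$
The minimum of (2) over DAGs compatible with $\pi$ is $\sum_jE(j|S_j)$ plus a constant that does not depend on $\pi$. Since $\widehat\Sigma$ has unit diagonal, $\Psi$ depends only on the cell and vanishes for $P=\emptyset$.

**Lemma 8.** *For every $j$, $E(j|S_j)\ge\lambda N_j-C(\delta+\lambda^2)$. If $|P|\le\kappa$, then $|\Psi(j,P)|\le C(\delta+\lambda^2)$.*

*Proof.* Let $b$ be a minimizer and put $r=\|b-v\|_\Sigma$. By (16), (19), (20) and Lemma 7(b),
$$E(j|S_j)\ge\tfrac12r^2-2\delta+(\lambda-4\delta)(N_j-Cr).$$
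Minimizing over $r$ proves the first claim.

For $b$ supported on $P\cup\{j\}$, the bound $\Sigma\succeq cI$ gives $\|b_P\|_1\ge\|v(j|P)_P\|_1-C\|b-v(j|P)\|_\Sigma$. So the same argument bounds $\Psi$ from below. Evaluating $J$ at $v(j|P)$ bounds it from above. ∎

These errors cannot be summed over all $p$ vertices, since the available gain is only $c\lambda K$. The next lemma removes them at all but $CK$ vertices.

**Lemma 9.** *There is a constant $\epsilon_0=\kappa^{-O(1)}$ such that, if $j$ is regular and $I_j\le\epsilon_0$, then*
$$E(j|S_j)\ge\lambda N_j+\Psi(j,P_j).$$
*If moreover $I_j=0$, the minimizer of $J$ is unique, has support $P_j\cup\{j\}$, and is within ℓ₁ distance $C\lambda$ of $v^0$.*

*Proof.* Let $\tilde b$ minimize $J$ among vectors supported on $P\cup\{j\}$. On these vectors $J$ is $c$-strongly convex, and at $v^0$ it has a subgradient of norm at most $C\lambda$. Hence $\|\tilde b-v^0\|_1\le C\lambda$, and $\tilde b$ has support exactly $P\cup\{j\}$.

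Write $\tilde b=\theta v^0+h$ with $h$ supported on $P$, so that $|\theta-1|\le C\lambda$. Put $\chi=\Sigma v^0$. Then $\chi_P=0$. For $i\in S$ we have $(\Sigma v)_i=0$, and so
$$|\chi_i|\le\|v^0-v\|_\Sigma\le\sqrt{2I_j}.$$

By regularity, either $P=\mathrm{pa}(j)$ or $|P|\le1$. So $\Sigma_{PP}$ is the identity, and $h=(\Sigma\tilde b)_P$. The optimality conditions for $\tilde b$ now give $\|h\|_\infty\le\lambda+C\delta$.

We claim that $\sum_{k\in P}|\Sigma_{ik}|\le1-c$ for $i\in S\setminus P$. If at most one term is nonzero, this follows from $\Sigma\succeq cI$. Otherwise $X_i$ is correlated with two parents of $j$, so $i$ is a descendant of $j$. Then $\Sigma_{ik}=\Sigma_{ij}\Sigma_{jk}$ and $\chi_i=\Sigma_{ij}/v_j^0$, so the sum is at most $C\sqrt{\epsilon_0}\le1/2$. This proves the claim. Hence, for a constant $c_3$,
$$|(\widehat\Sigma\tilde b)_i-\theta\chi_i|\le(1-2c_3)\lambda\qquad(i\in S\setminus P).\tag{21}$$

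Let $b$ minimize $J$ on $S\cup\{j\}$, and put
$$D=b-\tilde b,\qquad L=\|D_{S\setminus P}\|_1,\qquad \Gamma=\frac{b_j}{\tilde b_j}-1-\log\frac{b_j}{\tilde b_j}\ge0.$$
Expanding $J$ at $\tilde b$, and using (21) and the optimality conditions on $P\cup\{j\}$, gives
$$J(b)-J(\tilde b)\ge\Gamma+\tfrac12\|D\|_{\widehat\Sigma}^2+\theta\chi^TD_S+2c_3\lambda L.$$
We have $\|D\|_\Sigma\le4$ by (20), and $\|D\|_1\le L+C\|D\|_\Sigma$. Put $A=\Gamma+\frac12\|D/\theta\|_\Sigma^2$ and $\Xi=-\chi^TD_S/\theta$. Then (19) yields, for a constant $C_2$,
$$J(b)-J(\tilde b)\ge(1-C_2\lambda)A-\theta^2\Xi+c_3\lambda L.\tag{22}$$
If $I_j=0$, then $\Xi=0$, so (22) forces $D=0$. This proves the second assertion.

Let $C_3=\max\{C_1,C_2\}$. We show that
$$J(b)-J(\tilde b)\ge-(1-C_3\lambda)I_j.\tag{23}$$
This is immediate from (22) if $\Xi\le0$. If $\Xi>0$, then $L\ge\theta\Xi/\sqrt{2\epsilon_0}$. For $\epsilon_0$ small enough, the right side of (22) is therefore at least $(1-C_3\lambda)(A-\Xi)$. Applying (16) to the vector $v^0+D/\theta$ gives $A-\Xi\ge-I_j$, and (23) follows.

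Inequality (23) says that $E(j|S)\ge E(j|P)+C_3\lambda I_j$. Lemma 7(c) completes the proof. ∎

**Proof of Theorem 2.** By (15), at most $CK$ vertices are irregular or have $I_j>\epsilon_0$. Apply Lemma 8 to these vertices and Lemma 9 to the rest. Then use Lemma 7(a) and (3):
$$\begin{aligned}\sum_jE(j|S_j)&\ge\lambda\sum_jN_j+\sum_j\Psi(j,P_j)-CK(\delta+\lambda^2)\\&\ge\sum_jE(j|\mathrm{pa}(j))+K\{c\lambda-C(\delta+\lambda^2)\}.\end{aligned}$$
The expression in braces is positive.

If $K=0$, every vertex is regular and has $I_j=0$. Lemma 9 then shows that the minimizer for this ordering is unique, has graph $G_\pi$, and satisfies the stated error bound. Since $G_\pi$ and $G$ have the same cells, $\sum_jE(j|S_j)=\sum_jE(j|\mathrm{pa}(j))$. So the optimal orderings are exactly those with $K=0$. ∎

### A.4 Proof of Theorem 3

The penalty is additive over the components of $H$. Tree components are covered by Theorem 1. On a complete component, faithfulness implies that every ordering yields a complete DAG, and these are all Markov equivalent. So statement 2 implies statement 1.

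Now suppose that some component is neither a tree nor complete. We choose a chordless cycle $1,\dots,m,f$, and orient $H$ so that every equivalent DAG contains $1\to f\leftarrow m$.

If the component has no triangle, take a shortest cycle and orient $H$ by an ordering that begins $1,\dots,m,f$. Then $1\to f\leftarrow m$ is a v-structure.

Otherwise, take a maximal clique with at least three vertices. Some vertex $o$ outside it is adjacent to a member $f$ and not adjacent to another member, which we call 1. Let $m=2$ be a third member. Orient $H$ by an ordering that begins $1,2,o,f$, so that $1\to f\leftarrow o$ is a v-structure.

If $o$ is not adjacent to 2, then $2\to f\leftarrow o$ is also a v-structure. If $o$ is adjacent to 2, then reversing $2\to f$ would force the new v-structure $1\to2\leftarrow o$, by acyclicity. Either way, $2\to f$ lies in every equivalent DAG.

Give weight zero to all edges off the cycle. Let $X_1,\dots,X_m$ be a standardized Markov chain with $\Sigma_{1m}=7/8$, and set
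$$\rho X_f=L(X_1-X_m)+\varepsilon_f,\qquad\rho^2=1+L^2/4.$$
Every ordering in which 1 and $m$ precede $f$ has penalty at least $2L^\nu$.

Consider instead an ordering that ends with 1, and let $L\to\infty$. The covariance matrix of the other variables has a nonsingular limit, so their columns contribute $O(1)$. The last column has entries of absolute value $|\Theta_{i1}|/\sqrt{\Theta_{11}}$. These are asymptotic to $L$ for $i=m$ and to $L/2$ for $i=f$, and the rest tend to zero. The total penalty is $(1+2^{-\nu}+o(1))L^\nu$, which is less than $2L^\nu$ for large $L$.

These finitely many strict inequalities persist when the coefficients are slightly perturbed and the variables are standardized again. Unfaithful parameter values have Lebesgue measure zero (Spirtes et al., 2000), so the perturbed distribution can be chosen faithful. No minimizing ordering is then compatible with an equivalent DAG, and statement 1 fails. ∎
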